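# Pointwise pre-Leontief functions and least elements of connected feasible regions

Claude

*Autonomous unpublished manuscript*

## Introduction

Tamir [10] proved that the nonempty feasible regions of a continuous pre-Leontief function have least elements. His hypothesis allows each constraint to increase in at most one variable, and that variable must be the same throughout the orthant. He also obtained a necessary condition in which the variable may change from point to point, and he closed the gap between the two conditions for separable functions.

We prove an existence theorem under a first-order hypothesis which is implied even by that necessary condition. For a continuous function, every subgradient of every constraint has at most one positive entry **if and only if** every connected component of every feasible region has a least element. No convexity, separability, differentiability or constraint qualification is assumed, and Tamir's existence theorem is a special case of the form we prove.

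We then turn to continuously differentiable functions. For a single region satisfying the Mangasarian–Fromovitz condition, it suffices to test the gradients of the binding constraints, and a feasible direction method converges to the least element of the component in which it starts. Finally, when all the gradients have at most one positive entry, we prove a complementarity property without a constraint qualification.

Vectors are ordered coordinatewise. We write $e_j$ for the unit vectors, $e$ for a vector of ones, $|\cdot|$ for the Euclidean norm, and $x\wedge y$ and $\inf S$ for coordinatewise infima. For $f:R^n_+\to R^m$, $q\in R^m$ and $a\in R^n_+$, put
$$X_{q,a}=\{x \mid f(x)+q\ge 0,\ x\ge a\},$$
$$N_i=\{j \mid f_i(x+te_j)>f_i(x)\text{ for some }x\in R^n_+,\ t>0\}.$$
The function $f$ is *pre-Leontief* if $|N_i|\le 1$ for every $i$. The two results of Tamir mentioned above are as follows.

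**Theorem 1** ([10, Theorems 2 and 3])**:**

(i) If $f$ is continuous and pre-Leontief, every nonempty $X_{q,a}$ has a least element.

(ii) If every nonempty $X_{q,a}$ has a least element, then for each $x$ and $i$ there is at most one $j$ such that $f_i(x+te_j)>f_i(x)$ for some $t>0$.

Part (i) extends the affine theorem of Cottle and Veinott [4] and the theorem on Z-functions in [9]. Its proof uses the closure of the region under $x\wedge y$, as does the theory of Z-maps in Banach lattices [8]. Sets with this closure property were represented by Veinott [13], and sublattices by Topkis [11]. Necessary conditions of Kuhn–Tucker type at a least element appear in Bod [1] and in [10, Theorem 5].

The closest passage from local to global information that we know is Hampe's tropical version of the Tietze–Nakajima theorem [6]: a closed, connected, locally tropically convex set is tropically convex. Those sets are invariant under translation along $e$, and the conclusion is again closure under a lattice operation. The regions treated here need not be closed under $x\wedge y$, even when they are connected (Example 1), so a different argument is required.

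A vector $p$ is a (Fréchet) *subgradient* of a real function $\varphi$ at an interior point $x$ of its domain if
$$\varphi(y)\ge\varphi(x)+p\cdot(y-x)+o(|y-x|)\qquad\text{as }y\to x .$$
Where $\varphi$ is differentiable, its only subgradient is its gradient.

**Definition:** A continuous function $f:R^n_+\to R^m$ is *pointwise pre-Leontief* if every subgradient of every $f_i$, at every interior point of $R^n_+$, has at most one positive entry.

A set $S\subset R^n_+$ is *$f$-connected* if, for each $i$ with $|N_i|\ge2$, the projection of $S$ on the coordinates in $N_i$ is connected.

Every connected set is $f$-connected. If $f$ is pre-Leontief, every subset of $R^n_+$ is $f$-connected.

For differentiable $f$, the definition asks that each row of the Jacobian have at most one positive entry, whose position may depend on the point. For instance, the function $2\sum_j x_j^2-(\sum_j x_j)^2$ increases somewhere in each of its $n$ variables. It is nevertheless pointwise pre-Leontief, because its $j$-th partial derivative is positive only where $x_j$ exceeds the sum of the other variables.

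## Existence of Least Elements in Connected Regions

The main step is an inequality for the infimum of a path. Its proof uses the quadratic penalization familiar from viscosity solutions [5]. For a line segment the inequality is closely related to the mean value inequality of Clarke and Ledyaev [2], which concerns convex sets. Here the path may have any shape.

**Lemma 2:** Let $\Omega\subset R^n$ be open, and let $\varphi:\Omega\to R$ be a continuous function each of whose subgradients has at most one positive entry. Let $\gamma:[0,1]\to\Omega$ be Lipschitz, and suppose that
$$z(s,t):=\inf\gamma([s,t])\in\Omega\qquad\text{for all }0\le s\le t\le1 .$$
Then $\varphi(z(0,1))\ge\min_t\varphi(\gamma(t))$.

**Proof:**

Let $\mu=\min_t\varphi(\gamma(t))$. If the assertion fails, choose $\varepsilon>0$ with
$$\nu:=\varphi(z(0,1))+\varepsilon<\mu .$$
The map $z$ is Lipschitz on $T=\{(s,t)\mid 0\le s\le t\le1\}$, say with constant $L$. Let $B\subset\Omega$ be a compact neighborhood of $z(T)$. For $k=1,2,\dots$, let $(y_k,s_k,t_k)$ minimize
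$$\Phi_k(y,s,t)=\varphi(y)+k|y-z(s,t)|^2+\varepsilon(t-s)$$
over $B\times T$.

The minimum is at most $\Phi_k(z(0,1),0,1)=\nu$. Hence $\varphi(y_k)\le\nu$ and, as $\varphi$ is bounded on $B$, $|y_k-z(s_k,t_k)|\to0$. For large $k$, therefore, $y_k$ is interior to $B$, and $\varphi(z(s_k,t_k))<\mu$ by uniform continuity. Since $z(s,s)=\gamma(s)$, the last inequality forces $s_k<t_k$. Fix such a $k$ and write $y,s,t,z$ for $y_k,s_k,t_k,z(s_k,t_k)$.

Put $p=2k(z-y)$. Minimality in the first argument gives
$$\varphi(y')\ge\varphi(y)+p\cdot(y'-y)-k|y'-y|^2\qquad(y'\in B),$$
so $p$ is a subgradient of $\varphi$ at $y$.

For $0<\delta<(t-s)/2$ let
$$u=z(s+\delta,t)-z,\qquad v=z(s,t-\delta)-z .$$
The intervals $[s+\delta,t]$ and $[s,t-\delta]$ have union $[s,t]$, so $u\wedge v=0$. Thus $u$ and $v$ are nonnegative and have disjoint supports. Also $|u|,|v|\le L\delta$.

The inequality $\Phi_k(y,s+\delta,t)\ge\Phi_k(y,s,t)$ reads $p\cdot u+k|u|^2\ge\varepsilon\delta$. Shortening the interval at its other end gives the same inequality for $v$. Consequently
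$$\min\{p\cdot u,\ p\cdot v\}\ge\varepsilon\delta-kL^2\delta^2>0$$
for small $\delta$. So $p$ has a positive entry in the support of $u$ and another in the support of $v$, contrary to the hypothesis. ∎

Call a continuous path *descending* if each of its coordinates is nonincreasing. For any continuous path $\gamma$, the *running infimum* $t\mapsto\inf\gamma([0,t])$ is descending.

**Lemma 3:** Let $\beta_k:[0,1]\to R^n$ be descending paths with $\beta_k(0)\to x$ and $\beta_k(1)\to z$. After reparametrization, a subsequence converges uniformly to a descending path from $x$ to $z$.

**Proof:**

Any two points $y,y'$ of a descending path satisfy $\|y-y'\|_1=|e\cdot y-e\cdot y'|$. We may therefore parametrize $\beta_k$ so that $e\cdot\beta_k(t)$ is affine in $t$. It then has Lipschitz constant at most $e\cdot(\beta_k(0)-\beta_k(1))$, which is bounded in $k$. The Arzelà–Ascoli theorem applies. ∎

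We shall also use a standard fact. If $V$ is relatively open in a convex subset of $R^n$, its components are polygonally connected. Hence finitely many points of a connected subset of $V$ can be visited, in any order, by a polygonal path in $V$.

The following is our main result.

**Theorem 4:** For a continuous function $f:R^n_+\to R^m$ the following are equivalent.

(a) $f$ is pointwise pre-Leontief.

(b) For all $q$ and $a$, the region $X_{q,a}$ contains the infimum of each of its nonempty $f$-connected subsets.

(c) For all $q$ and $a$, every connected component of $X_{q,a}$ has a least element.

When these hold, every nonempty $f$-connected region $X_{q,a}$ has a least element. Moreover, in any region, each point is joined to the least element of its component by a descending path in that component.

**Proof:**

*(a) implies (b).* Let $S\subset X_{q,a}$ be nonempty and $f$-connected, and let $z=\inf S$. Then $z\ge a$. Fix $i$. We must show that $f_i(z)\ge-q_i$.

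Form $S'$ from $S$ by replacing, in each point, the coordinates $x_j$ with $j\notin N_i$ by $z_j$. Since $f_i$ is nonincreasing in those variables, $f_i\ge-q_i$ on $S'$. Also $\inf S'=z$. If $|N_i|\le1$, then $z$ lies in the closure of $S'$, and continuity gives the claim.

If $|N_i|\ge2$, then $S'$ is connected. For $\varepsilon>0$ it is contained in
$$V=\{x\ge z\mid f_i(x)>-q_i-\varepsilon\},$$
which is relatively open in $z+R^n_+$. Choose a polygonal path $\gamma$ in $V$ which visits, for each $j$, a point of $S'$ with $j$-th coordinate at most $z_j+\varepsilon$.

For sufficiently small $\delta\in(0,\varepsilon]$ the path $\gamma+\delta e$ also lies in $V$. The infima of all its subarcs lie in the open orthant, so Lemma 2 applies to $f_i$. The infimum $w$ of this path therefore satisfies
$$f_i(w)>-q_i-\varepsilon,\qquad z\le w\le z+2\varepsilon e .$$
Letting $\varepsilon\to0$ proves the claim.

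*(b) implies (c) and the final assertions.* If $X_{q,a}$ is nonempty and $f$-connected, it contains its own infimum by (b).

Now let $C$ be a component of an arbitrary region $X_{q,a}$, let $x\in C$, and put $z=\inf C$. For $\varepsilon>0$ choose a polygonal path in
$$\{y\ge z\mid f_i(y)+q_i>-\varepsilon\text{ for all }i\}$$
which starts at $x$ and visits, for each $j$, a point of $C$ with $j$-th coordinate at most $z_j+\varepsilon$. By (b), its running infimum lies in $X_{q+\varepsilon e,a}$. This is a descending path from $x$ to a point between $z$ and $z+\varepsilon e$.

Let $\varepsilon\to0$. Lemma 3 and the continuity of $f$ give a descending path from $x$ to $z$ in $X_{q,a}$. This path lies in $C$, so $z\in C$.

*(c) implies (a).* We adapt the choice of $q$ and $a$ in the proof of [10, Theorem 3]. Suppose that $p$ is a subgradient of $f_i$ at $x$ with $p_j,p_k>0$ and $j\ne k$. On the segment $K$ joining $x+te_j$ to $x+te_k$ we have, for small $t>0$,
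$$f_i\ge f_i(x)+t\min\{p_j,p_k\}-o(t)>f_i(x).$$
Fix such a $t$, and put $a=x$ and $q_l=-\min_Kf_l$ for $l=1,\dots,m$. Then $K\subset X_{q,a}$ and $x\notin X_{q,a}$. A least element of the component containing $K$ would be at least $a=x$ and at most $\inf K=x$. This is impossible. ∎

If $f$ is continuous and pre-Leontief, then (a) holds and every region is $f$-connected. Thus Theorem 4 contains Theorem 1(i).

If a subgradient of $f_i$ at $x$ has $p_j>0$, then $f_i(x+te_j)>f_i(x)$ for small $t>0$. So, for continuous $f$, the necessary condition of Theorem 1(ii) implies (a). That condition is therefore *sufficient* for a least element in every nonempty connected region.

If the $f_i$ are continuous and quasi-concave, all regions are convex. In this case (a) is necessary and sufficient for every nonempty $X_{q,a}$ to have a least element. For affine $f$ this recovers the criterion of Cottle and Veinott [4].

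The first example shows that Theorem 4 covers regions which no system of pre-Leontief inequalities can describe. It also shows that the connectedness assumption cannot simply be deleted.

**Example 1:** Let $q=(-1,-1,5)$ and
$$f(x)=\big(2x_1-x_2,\ \ 2x_2-x_1,\ \ (x_1-x_2)^2-x_1-x_2\big).$$
The partial derivatives of $f_3$ sum to $-2$, so $f$ is pointwise pre-Leontief. In the variables $s=x_1+x_2$ and $t=x_1-x_2$,
$$X_{q,0}=\{2+3|t|\le s\le t^2+5\}.$$
The lower bound is below the upper bound for every $t$, so the region is connected. Its least element is $(1,1)$.

The region contains $(3,5)$ and $(5,3)$ but not $(3,3)$, so it is not closed under $x\wedge y$. For $a=(3,3)$ the same three points show that $X_{q,a}$ has no least element, although each of its components has one.

The second example explains the use of subgradients and of continuity.

**Example 2:** The gradient of $\max\{x_1,x_2\}$ is a unit vector wherever it exists. Yet the connected region $\{x\ge0\mid\max\{x_1,x_2\}\ge1\}$ has no least element. So it is not enough to test gradients almost everywhere, even for Lipschitz functions.

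The function equal to $1$ on the segment $[e_1,e_2]$ and to $0$ elsewhere is upper semicontinuous and has no nonzero subgradient. That segment is one of its feasible regions. So upper semicontinuity cannot replace continuity in Theorem 4.

We next consider one prescribed region $X=X_{q,a}$. From now on, "$f$ is $C^1$" means that $f$ is continuously differentiable on an open set containing $R^n_+$. Write all $m+n$ constraints as
$$g(x)=(f(x)+q,\ x-a)\ge0,$$
and call $g_l$ *binding* at $x$ if $g_l(x)=0$. We call $X$ *regular* if for each $x\in X$ there is a vector $d$ with $\nabla g_l(x)\cdot d>0$ for all $g_l$ binding at $x$. This is the condition of Mangasarian and Fromovitz [7].

**Theorem 5:** Let $f$ be $C^1$, and let $X=X_{q,a}$ be nonempty and regular. Suppose that

(B) at each $x\in X$, the gradient of each binding constraint has at most one positive entry.

Then, for every $b\ge a$, each component of $X_{q,b}$ has a least element, which is reached from any point of the component by a descending path in it.

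Conversely, suppose that the binding gradients are linearly independent at each point of $X$. If each component of each $X_{q,b}$, $b\ge a$, has a least element, then (B) holds.

**Proof:**

Let $\Omega$ be the open set on which all the $g_l$ are positive, and let $\varphi$ be the distance to $R^n\setminus\Omega$. We first check that Lemma 2 applies to $\varphi$ on $\Omega$.

Let $y\in\Omega$, and let $w$ be a nearest point of the complement. Since $\varphi(y')\le|y'-w|$, with equality at $y'=y$, any subgradient at $y$ equals $(y-w)/|y-w|$. The point $w$ belongs to $X$, and some $g_l$ is binding there. This $g_l$ is positive on the open ball with center $y$ and radius $|y-w|$. Hence $\nabla g_l(w)\cdot h\ge0$ whenever $h\cdot(y-w)>0$, so $\nabla g_l(w)$ is a nonnegative multiple of $y-w$. It is nonzero by regularity. By (B), $y-w$ has at most one positive entry.

Next we show that the infima of all subarcs of a polygonal path $\gamma$ in $\Omega$ lie in $\Omega$. Let $\mu=\min_t\varphi(\gamma(t))>0$, and define $z(s,t)$ as in Lemma 2. Suppose that $\varphi(z(s,t))\le\mu/2$ for some interval $[s,t]$, and take a shortest such interval. Then $s<t$, and every proper subinterval gives a value greater than $\mu/2$. By continuity $\varphi(z(s,t))=\mu/2$. Lemma 2 now applies to the restriction of $\gamma$ to $[s,t]$ and gives $\varphi(z(s,t))\ge\mu$, a contradiction.

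We now move $X$ slightly into $\Omega$. A vector $d$ that verifies regularity at a point also verifies it at nearby points of $X$. A partition of unity therefore gives a continuous map $d:X\to R^n$ with $|d|\le1$ and $\nabla g_l(x)\cdot d(x)>0$ whenever $g_l(x)=0$.

Each $x\in X$ has a neighborhood $W_x$ in $X$ and a number $t_x\in(0,1]$ such that $y+td(y)\in\Omega$ for $y\in W_x$ and $0<t\le t_x$. Indeed, the constraints binding at $x$ increase strictly along these segments, and the others stay positive. Averaging the $t_x$ by a second partition of unity gives a continuous $\rho:X\to(0,1]$ with $y+td(y)\in\Omega$ for $0<t\le\rho(y)$. For $0<\varepsilon\le1$ the map
$$h_\varepsilon(y)=y+\varepsilon\rho(y)d(y)$$
is continuous, takes $X$ into $\Omega$, and moves points by at most $\varepsilon$.

Let $C$ be a component of $X_{q,b}$, let $x\in C$, and put $z=\inf C$. The connected set $h_\varepsilon(C)$ lies in the open set
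$$\{y\in\Omega\mid y_j>z_j-2\varepsilon\text{ for all }j\}.$$
In this open set choose a polygonal path which starts at $h_\varepsilon(x)$ and visits, for each $j$, a point with $j$-th coordinate at most $z_j+2\varepsilon$. Its running infimum lies in $\Omega$ and ends between $z-2\varepsilon e$ and $z+2\varepsilon e$. As $\varepsilon\to0$, Lemma 3 gives a descending path in $X$ from $x$ to $z$. Since $z\ge b$, this path lies in $X_{q,b}$, and hence in $C$.

For the converse, suppose that $g_i$ is binding at $x\in X$ and that $\nabla g_i(x)$ is positive in positions $j\ne k$. Necessarily $i\le m$. By linear independence and the implicit function theorem, there is a nearby point $x'$ with $g_i(x')=0$, with all other constraints positive, and with these two partial derivatives still positive.

For small $t>0$ the segment $K=[x'+te_j,\ x'+te_k]$ lies in $\Omega$. For small $\delta>0$ so does $K-\delta e_j$, while its infimum $b=x'-\delta e_j$ satisfies $b\ge a$ and $g_i(b)<0$. The component of $X_{q,b}$ containing $K-\delta e_j$ has no least element. ∎

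Regularity cannot be omitted. For $f(x)=-(x_1+x_2-1)^2$, $q=0$ and $a=0$, condition (B) holds, but the region is the segment $[e_1,e_2]$.

## Finding the Least Element of a Component

The conditions in [1] and [10, Theorem 5] are necessary conditions at a least element. Descending paths give a converse: the Kuhn–Tucker conditions identify the least element of a component, although the component need not be convex.

**Lemma 6:** Let $f$ be $C^1$. Suppose that $f$ is pointwise pre-Leontief, or that $X=X_{q,a}$ is regular and satisfies (B). If $x\in X$ is not the least element of its component, there is a vector $d\le0$, $d\ne0$, with $\nabla g_l(x)\cdot d\ge0$ for all $g_l$ binding at $x$.

Consequently, if all entries of $c$ are positive, every Kuhn–Tucker point of $\min\{c\cdot x\mid x\in X\}$ is the least element of its component.

**Proof:**

The descending path of Theorem 4 or 5 supplies feasible points $x^k\to x$ with $x^k\le x$ and $x^k\ne x$. Any limit point $d$ of $(x^k-x)/|x^k-x|$ has the stated properties. Since $c\cdot d<0$, the vector $c$ is not a nonnegative combination of the binding gradients. ∎

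This allows us to use the feasible direction method of Topkis and Veinott [12], starting from a given $x^0\in X$.

**Step 1:** At the current point $x$, find an optimal solution $(d,\tau)$ of the linear program
$$\max\{\tau\mid e\cdot d\le-\tau,\ \ g_l(x)+\nabla g_l(x)\cdot d\ge\tau\text{ for all }l,\ \ -e\le d\le e\}.$$

**Step 2:** If $\tau=0$, stop.

**Step 3:** Take the largest $t\in[0,1]$ for which the segment $[x,x+td]$ lies in $X$. Replace $x$ by $x+td$ and return to Step 1.

The method and its stationarity argument are due to [12]. What Lemma 6 adds is the identification of the limit.

**Theorem 7:** Let $f$ be $C^1$, and let $X$ be regular and satisfy (B). Let $\bar x$ be the least element of the component containing $x^0$. Then the procedure either stops at $\bar x$ or generates a sequence converging to $\bar x$.

**Proof:**

The optimal value $\tau(x)$ in Step 1 is continuous and nonnegative on $X$. The iterates remain in the component $C$ of $x^0$, which is closed. They are bounded, because they are at least $a$ and $e\cdot x$ does not increase.

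Let $x\in C$ with $x\ne\bar x$. Add to the vector of Lemma 6 a small multiple of a vector given by regularity. The result $d$ satisfies $e\cdot d<0$ and $\nabla g_l(x)\cdot d>0$ for all binding $g_l$. A small positive multiple of $d$ shows that $\tau(x)>0$. So the procedure can stop only at $\bar x$, and it remains to prove that $\tau$ vanishes at every limit point $x^*$ of an infinite sequence of iterates.

Suppose that $\tau(x^*)=2\theta>0$. There is a $t_0\in(0,1]$ such that, for iterates $x$ near $x^*$ and $0\le t\le t_0$, we have $\tau(x)\ge\theta$ and
$$g_l(x+td)\ge g_l(x)+t\nabla g_l(x)\cdot d-t\theta\ge(1-t)g_l(x)\ge0$$
for all $l$. At each such iterate $e\cdot x$ falls by at least $t_0\theta$. This cannot happen infinitely often. ∎

We close with complementarity. Let $\bar x$ be the least element of a component of $X_{q,a}$, and put
$$I=\{i\mid f_i(\bar x)+q_i=0\},\qquad J=\{j\mid\bar x_j=a_j\}.$$
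If $f$ is continuous, each $j\notin J$ belongs to $N_i$ for some $i\in I$, since otherwise $\bar x_j$ could be lowered slightly. For pre-Leontief functions this is the complementarity property of [10], modeled on Cottle and Dantzig [3]. There, different variables automatically receive different constraints.

In our setting one constraint may increase in many variables. In the smooth case the constraints can still be chosen distinct.

**Theorem 8:** Let $f$ be $C^1$ and pointwise pre-Leontief, and let $\bar x$ be the least element of a component of $X_{q,a}$. There is an injective map $j\mapsto i(j)$ from $\{1,\dots,n\}\setminus J$ into $I$ with $j\in N_{i(j)}$. In particular, $|I|+|J|\ge n$.

**Proof:**

For $t\ge0$ let $C_t$ be the component of $X_{q+te,a}$ containing $\bar x$, and let $x(t)$ be its least element. The sets $C_t$ grow with $t$, so $x(t)$ is nonincreasing and has a limit $x^*\le\bar x$ as $t\downarrow0$. Apply Lemma 3 to the descending paths from $\bar x$ to $x(t)$ given by Theorem 4. This yields a path in $X_{q,a}$ from $\bar x$ to $x^*$. Hence $x^*\in C_0$, and $x^*=\bar x$.

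Being monotone, $x(\cdot)$ is differentiable at almost every $t>0$. Fix such a $t$, small enough that $x_j(t)>a_j$ for all $j\notin J$. Put
$$y=x(t),\qquad w=-x'(t)\ge0,\qquad I_t=\{i\mid f_i(y)+q_i+t=0\}.$$
For $i\in I_t$ the nonnegative function $s\mapsto f_i(x(s))+q_i+s$ vanishes at $t$. Its derivative there is zero, so
$$\nabla f_i(y)\cdot w=1\qquad(i\in I_t).$$

Let $j\notin J$, and suppose that $\partial f_i(y)/\partial x_j\le0$ for every $i\in I_t$. Take $\eta>0$ with $\eta w_j<1$, and put $d=\eta w-e_j$. Then $\nabla f_i(y)\cdot d\ge\eta$ for $i\in I_t$, and $d_j$ is the only negative entry of $d$. Since $y_j>a_j$, a short segment from $y$ in the direction $d$ lies in $C_t$. It lowers the $j$-th coordinate, contradicting the choice of $y$.

So for each $j\notin J$ there is an $i(j)\in I_t$ with $\partial f_{i(j)}(y)/\partial x_j>0$, and hence $j\in N_{i(j)}$. Each gradient has at most one positive entry, by continuity also on the boundary of the orthant. The map $j\mapsto i(j)$ is therefore injective.

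There are finitely many such maps, so one of them occurs along a sequence $t\downarrow0$. Passing to the limit gives $i(j)\in I$ for all $j\notin J$. ∎

Tamir [10, Theorem 5] obtained $|I|+|J|\ge n$ under a constraint qualification, and showed by an example that one is needed for general $f$. Theorem 8 removes it for continuously differentiable pointwise pre-Leontief functions. Continuity alone would not suffice: for $f(x)=\min\{x_1,x_2\}$, $q=-1$ and $a=0$, the least element $(1,1)$ has $|I|+|J|=1$.
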